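# Learning the Smoother in Projected Robust PCA: One Interpolation Level Is Free, the Second Is Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Projected robust PCA builds the low-rank part of an image by interpolating a small core matrix. Its theory assumes that the interpolation weights are known. We determine how much of the gain survives when they must be learned. Consider an $N\times N$ matrix of rank $r$, with $1\ll r\ll N$ and a fixed number $k$ of interpolation levels, observed in Gaussian noise without outliers. The minimax risk is $(2^{1-k}+o(1))\sigma^2rN$, the same as for known weights. A spectral algorithm comes arbitrarily close to the constant $1$, which is minimax for one level. For $r\le N^{1/2-\delta}$, no polynomial estimator of degree $N^{\delta/3}$ improves on the constant $1$, at any depth. The gap closes when $r\gg\sqrt N$. When the depth grows, the gap can be polynomial in $N$. Under the planted clique hypothesis, a polynomial gap holds for all efficient estimators, even when every weight is arbitrarily close to $1/2$.

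## 1. Introduction

Low rank and smoothness are two standard ways to reduce the number of parameters in an image. Robust PCA (Candès et al., 2011; Hsu et al., 2011) uses the first. The *projected robust PCA* (PRPCA) of Feng and Wang (2020) uses both. It writes the low-rank component as $PXQ^\top$, where $X$ is a small core and $P,Q$ are interpolation matrices. Each level of interpolation halves the side length of the core. Feng and Wang work with one or two levels whose weights all equal $1/2$. They also propose learning the weights of one level from the data.

Their error bounds treat $P$ and $Q$ as given. So does the work on robust PCA with features (Chiang et al., 2016; Niranjan et al., 2017). Yang and Ma (2026) allow inexact features in matrix completion, but the features are still supplied in advance. How much can smoothing gain when the smoother must be learned from the image being denoised?

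### 1.1 This paper

We study the PRPCA model
$$Z=L+Y_0+E,\qquad L=PXQ^\top\in\mathbb R^{N\times N},\qquad \operatorname{rank}X\le r, \tag{1}$$
where $Y_0$ contains the outliers and $E$ has independent $\mathcal N(0,\sigma^2)$ entries. We combine the two constructions of Feng and Wang: $P$ and $Q$ have $k$ levels, and their weights are unknown. The core has side length $n=N/2^k$.

For fixed $k$ and $1\ll r\le N^{1/2-\delta}$, the table gives the best worst-case value of $\mathbb E\|\widehat L-L\|_F^2$, asymptotically, in units of $\sigma^2rN$. Without smoothing this value is $2$.

| Interpolation | Known weights | Unknown weights, any estimator | Unknown weights, efficient estimator |
|---|---|---|---|
| single | $1$ | $1$ | $1$ |
| double | $1/2$ | $1/2$ | $1$ |
| $k$ levels | $2^{1-k}$ | $2^{1-k}$ | $1$ |

The last two columns are our contribution. In the last column, the upper bound is a polynomial-time algorithm, and the lower bound holds for polynomials of degree $N^{\delta/3}$. In this sense, learned smoothing can halve the worst-case risk and can do no more.

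For arbitrary depth, the minimax rate is $\sigma^2(rn+N)$. The efficient rate is $\sigma^2\{rn+N\min(r,\sqrt n)\}$, with a lower bound that matches up to a power of the degree. We also show that the regression estimate of the weights proposed by Feng and Wang has risk of order $\sigma^2N^2$ on a constant image.

We take $Y_0=0$ throughout and assume that $\sigma$ and $r$ are known. The lower bounds therefore apply to every outlier class containing $0$, including the class studied by Feng and Wang. The matching upper bounds are proved only without outliers.

The closest computational results are the following. Luo and Gao (2024) show that low-degree estimators cannot substantially beat spectral rates for graphons and biclustering. Sohn and Wein (2025) reach the exact spectral threshold for spiked matrices with independent factor entries. Those priors treat rows independently and are not supported on our class, in which neighboring rows must be linearly dependent. Like these authors, we start from the cumulant inequality of Schramm and Wein (2022). Our reduction uses the Gaussianization and cloning devices of Ma and Wu (2015) and Brennan et al. (2018).

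The constant for known weights comes from ordinary matrix denoising (Donoho and Gavish, 2014; Gavish and Donoho, 2017). We do not claim it as new, although we prove the version we need.

### 1.2 Notations and organization

We write $\|A\|$ and $\|A\|_F$ for the operator and Frobenius norms, $\sigma_j(A)$ for the $j$th singular value, and $[A]_r$ for a best rank-$r$ approximation. A *standard* matrix has independent $\mathcal N(0,1)$ entries. All projections are orthogonal. The constants $c,C>0$ are absolute unless they carry a subscript.

Section 2 defines the smoothers, and Section 3 gives the algorithm. Section 4 states the main results, and Section 5 concludes. All proofs are in Appendix A.

## 2. Projected robust PCA with unknown smoothing matrices

### 2.1 The multilevel interpolation matrix

Let $k\ge1$, $h=2^k$, $n\ge2$, $N=hn$ and $1\le r\le n$.

**Definition 1.** An *interpolation matrix* $K_N\in\mathbb R^{N\times N/2}$ has first row $e_1^\top$. Its row $2j$ is $e_j^\top$, and its row $2j+1$ is $w_je_j^\top+w_j'e_{j+1}^\top$, for real weights $w_j,w_j'$. A *smoother of depth $k$* is a product $K_NK_{N/2}\cdots K_{2n}$ in which each factor has its own weights. Set
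$$\mathcal L_k(r)=\{PXQ^\top:\ P,Q\text{ are smoothers of depth }k,\ \operatorname{rank}X\le r\}.$$
For $0<\omega\le1$, let $\mathcal L_k^\omega(r)$ be the subclass with all weights in $[1/2,(1+\omega)/2]$.

Row $ah$ of a smoother is $e_a^\top$. Any other index $i$ is an odd multiple of some $2^j<h$ and has two *parents* $i^\pm=i\pm2^j$. Row $i$ combines the parent rows with its own pair of weights, except that it copies row $i^+$ when $i^-=0$.

Call $\{(a-1)h+1,\dots,ah\}$ the $a$th *cell*. Two facts follow.

* **(F1)** The rows of a smoother in cell $a$ are supported on coordinates $a-1$ and $a$. Hence any $b$ consecutive cells of rows, or of columns, of $L\in\mathcal L_k(r)$ have rank at most $b+1$.
* **(F2)** If $u\in\mathbb R^N$ has no zero entry, the weights $(0,u_i/u_{i^+})$ give a smoother whose range contains the restriction of $u$ to cell $a$, for every $a\ge2$.

### 2.2 The data-dependent smoothing by regression

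For $k=1$, Feng and Wang estimate $(w_j,w_j')$ by a Huber regression of row $2j+1$ of $Z$ on rows $2j$ and $2j+2$. The regressors are noisy, so this suffers from the classical attenuation bias.

**Proposition 1.** *Fix $\sigma$ and the Huber threshold, and let $L=\sigma\mathbf 1\mathbf 1^\top$. Let $\widehat K_N$ be the interpolation matrix with the fitted weights. Every estimator whose columns lie in the range of $\widehat K_N$ satisfies*
$$\liminf_{N\to\infty}N^{-2}\,\mathbb E\|\widehat L-L\|_F^2>0.$$

This covers the low-rank output of PRPCA with these weights, for every choice of penalties.

## 3. Computation with a spectral algorithm

Fix $0<\epsilon\le1/4$ and let $b=\lceil1/\epsilon\rceil$. The algorithm has three ingredients.

**Block projections.** Group the cells into consecutive blocks of $b$ cells, the last possibly shorter. Let $\mathcal B$ be the set of block-diagonal projections that have rank $b'+1$ on each block of $b'$ cells. All of them have total rank
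$$m=n+\lceil n/b\rceil.$$
By (F1), each $L\in\mathcal L_k(r)$ satisfies $\Pi_0L=L=L\Pi_0'$ for some $\Pi_0,\Pi_0'\in\mathcal B$.

**Splitting.** We use the usual Gaussian randomization (see Rasines and Young, 2023). Let $(\pi_1,\pi_2,\pi_3)=(1-2\epsilon,\epsilon,\epsilon)$. Draw independent matrices $G_j$ with independent $\mathcal N(0,\sigma^2/\pi_j)$ entries, and set
$$Z_j=Z+G_j-\textstyle\sum_l\pi_lG_l.$$
The $Z_j$ are independent observations of $L$ with noise variances $\sigma^2/\pi_j$. Write $\bar\sigma^2=\sigma^2/\pi_1$.

**Shrinkage.** Let $\eta(t)=0$ for $t\le2+\epsilon$ and $\eta(t)=\sqrt{t^2-4}$ for $t\ge2+2\epsilon$, with $\eta$ linear in between. This is a Lipschitz version of the shrinker of Gavish and Donoho (2017). The map $\mathcal S$ replaces each singular value $y$ of a matrix by $\bar\sigma\sqrt m\,\eta\big(y/(\bar\sigma\sqrt m)\big)$.

| | **Algorithm 1:** spectral learning of the smoother |
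|---|---|
| Given | $Z,\sigma,k,r,\epsilon$ |
| Step 1 | Compute the $r$ leading left and right singular vectors $\widehat U,\widehat V$ of $Z_1$. |
| Step 2 | Choose $\widehat\Pi,\widehat\Pi'\in\mathcal B$ to maximize $\Vert\widehat\Pi Z_2\widehat V\Vert_F$ and $\Vert\widehat U^\top Z_2\widehat\Pi'\Vert_F$. |
| Step 3 | Compute $\mathcal S(\widehat\Pi Z_1\widehat\Pi')$. |
| Step 4 | Return the nearest point of the Frobenius ball with center $[Z]_r$ and radius $9\sigma\sqrt{rN}$. |

Step 2 needs one singular value decomposition per block. Step 4 only controls rare events. **Algorithm 2** consists of Steps 2 and 3 with $\widehat U=\widehat V=I_N$.

## 4. Main theoretical results

### 4.1 Technical preparations

The minimax risk is
$$R^*=\inf_{\widehat L}\sup_{L\in\mathcal L_k(r)}\mathbb E\|\widehat L-L\|_F^2.$$
In the *fixed-depth regime*, $k$ is fixed, $r\to\infty$ and $r/N\to0$. An estimator has *degree $D$* if each of its entries is a polynomial in $Z$ of degree at most $D$.

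Split the singular value decomposition of $L$ as $L=L_s+L_w$. The strong part $L_s$ carries the singular values above $(1+\epsilon)\bar\sigma\sqrt N$, and the weak part $L_w$ carries the rest.

Theorem 4, and no other result, uses the following standard assumption. As usual, real arithmetic and Gaussian sampling have unit cost.

**Planted clique hypothesis.** Let $\nu\to\infty$ along any sequence, and let $K\le\nu^{1/2-\delta}$ for a fixed $\delta>0$. No randomized polynomial-time test distinguishes $G(\nu,1/2)$ from $G(\nu,1/2)$ with a uniformly planted $K$-clique, with both error probabilities tending to zero.

### 4.2 Main results

**Theorem 1 (minimax risk).**

*(i) For all $k,n,r$, we have $c\sigma^2(rn+N)\le R^*\le C\sigma^2(rn+N)$.*

*(ii) In the fixed-depth regime, $R^*=(2+o(1))\sigma^2rn$. The lower bound holds even when the weights are known.*

**Theorem 2 (polynomial-time estimation).**

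*(i) For all $k,n,r$, a polynomial-time estimator has risk at most $C\sigma^2\{rn+N\min(r,\sqrt n)\}$ on $\mathcal L_k(r)$.*

*(ii) In the fixed-depth regime, Algorithm 1 satisfies, uniformly on $\mathcal L_k(r)$,*
$$\mathbb E\|\widehat L-L\|_F^2\le\|L_w\|_F^2+2\sigma^2n\operatorname{rank}(L_s)+(C\epsilon+o(1))\sigma^2rN. \tag{2}$$
*In particular, its risk is at most $(1+C\epsilon+o(1))\sigma^2rN$.*

*(iii) If also $r/\sqrt N\to\infty$, Algorithm 2 has risk at most $(2+C\epsilon+o(1))\sigma^2rn$.*

Bound (2) explains why one level is special. A strong component costs $2\sigma^2n$, as if the smoother were known. A weak component may be lost entirely, at a cost of up to about $\sigma^2N$. The two costs agree exactly when $k=1$. The next theorem shows that polynomials cannot avoid the second cost.

**Theorem 3 (sharp low-degree lower bound).** *Let $0<\epsilon\le1/4$ and $D\ge1$, and suppose that $2r^2(D+1)^5\le\epsilon^3n$. For every $k\ge1$, there is a finitely supported prior on $\mathcal L_k(r)$ under which every estimator of degree $D$ satisfies*
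$$\mathbb E\|\widehat L-L\|_F^2\ge(1-4\epsilon)\sigma^2rN.$$

For fixed $k$ and $r\le N^{1/2-\delta}$, we may take $D=\lfloor N^{\delta/3}\rfloor$ and let $\epsilon\to0$. This completes the table in Section 1.1.

For general parameters, apply Theorem 3 at the largest admissible rank not exceeding $r$, and combine it with Theorem 1(i). The worst-case risk at degree $D$ is then at least
$$c\sigma^2\{rn+N\min(r,\sqrt n/D^{5/2})\},$$
which matches Theorem 2(i) up to the factor $D^{5/2}$. For example, if $r=h=N^{1/3}$, the minimax risk has order $\sigma^2N$, while degree $D$ requires order $\sigma^2N^{4/3}/D^{5/2}$.

The prior in Theorem 3 uses weights $0$ and $\pm1$. Our last result shows that a barrier remains for nearly equal weights, and for all efficient algorithms.

**Theorem 4 (planted clique lower bound).** *Assume the planted clique hypothesis. Fix $\delta\in(0,1)$ and $\omega\in(0,1]$, and let $N\to\infty$ with $r\le n/\sqrt N$.*

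*(i) No polynomial-time estimator has risk at most $\sigma^2rN^{1-\delta}$ throughout $\mathcal L_k(r)$.*

*(ii) No polynomial-time estimator has risk at most $\sigma^2rn\,h^{\omega/3}N^{-\delta}$ throughout $\mathcal L_k^\omega(r)$.*

Take $r=h=N^{1/4}$. The minimax risk on both classes is $O(\sigma^2N)$. The two efficient lower bounds are $\sigma^2N^{5/4-\delta}$ and $\sigma^2N^{1+\omega/12-\delta}$.

### 4.3 Outline of proof

The constant $1$ comes from two lemmas that meet at the spectral threshold $\sigma\sqrt N$ (Baik et al., 2005; Benaych-Georges and Nadakuditi, 2012).

Just above this threshold, $\widehat V$ is a poor estimate of the row space of $L$. It nevertheless retains a fixed fraction of every strong direction. That is enough to learn the smoother, which has only $O(N)=o(rN)$ parameters.

**Lemma 1 (strong components).** *Let $\bar\sigma=1$ and $\operatorname{rank}L\le r=o(N)$. With probability tending to one, uniformly in $L$, all projections $A$ satisfy*
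$$c_\epsilon\|AL_s\|_F^2\le\|AL\widehat V\|_F^2+o(rN).$$

Below the threshold, we place $r$ components on disjoint random sets of cells. The matrix then belongs to $\mathcal L_k(r)$, but no component reveals the weights used by another. Conditioning reduces the problem to one component. Write $a(i)$ for the cell containing $i$.

**Lemma 2 (one weak component).** *Let $X_{ij}=\tau\,\xi_{a(i)}\xi'_{a(j)}u_iv_j$. Here $u_i,v_j$ are uniform signs, each $\xi_a,\xi_a'$ is either Bernoulli$(q)$ or identically zero, and all these variables are independent. Let $G$ be an independent standard matrix, and suppose that*
$$\lambda:=\tau^2\{Nq^2+2h(D+1)^5\}<1.$$
*Then every real polynomial $f$ of degree at most $D$ satisfies*
$$\big(\mathbb E[f(X+G)X_{ij}]\big)^2\le\frac{\tau^4q^4}{1-\lambda}\,\mathbb Ef(X+G)^2.$$

## 5. Conclusions and future work

At fixed depth and growing rank, not knowing the weights has no first-order statistical cost. One level can also be learned efficiently. Below rank about $\sqrt n$, further levels reduce the minimax risk but not the worst-case risk of low-degree estimators.

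Two questions remain open. The first is whether the upper bounds keep their constants under a nontrivial class of outliers. The second is whether a gap exists when each pair of weights is nonnegative and sums to one. Neither of our hard families satisfies that constraint.

## References

Baik, J., Ben Arous, G. and Péché, S. (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.* 33.

Benaych-Georges, F. and Nadakuditi, R. R. (2012). The singular values and vectors of low rank perturbations of large rectangular random matrices. *J. Multivariate Anal.* 111.

Brennan, M., Bresler, G. and Huleihel, W. (2018). Reducibility and computational lower bounds for problems with planted sparse structure. *COLT*.

Candès, E., Li, X., Ma, Y. and Wright, J. (2011). Robust principal component analysis? *J. ACM* 58.

Candès, E., Sing-Long, C. and Trzasko, J. (2013). Unbiased risk estimates for singular value thresholding and spectral estimators. *IEEE Trans. Signal Process.* 61.

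Chiang, K.-Y., Hsieh, C.-J. and Dhillon, I. (2016). Robust principal component analysis with side information. *ICML*.

Diaconis, P. and Freedman, D. (1980). Finite exchangeable sequences. *Ann. Probab.* 8.

Donoho, D. and Gavish, M. (2014). Minimax risk of matrix denoising by singular value thresholding. *Ann. Statist.* 42.

Feng, L. and Wang, J. (2020). Projected robust PCA with application to smooth image recovery. arXiv:2009.05478.

Gavish, M. and Donoho, D. (2017). Optimal shrinkage of singular values. *IEEE Trans. Inform. Theory* 63.

Hsu, D., Kakade, S. and Zhang, T. (2011). Robust matrix decomposition with sparse corruptions. *IEEE Trans. Inform. Theory* 57.

Luo, Y. and Gao, C. (2024). Computational lower bounds for graphon estimation via low-degree polynomials. arXiv:2308.15728.

Ma, Z. and Wu, Y. (2015). Computational barriers in minimax submatrix detection. *Ann. Statist.* 43.

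Niranjan, U. N., Rajkumar, A. and Tulabandhula, T. (2017). Provable inductive robust PCA via iterative hard thresholding. arXiv:1704.00367.

Rasines, D. G. and Young, G. A. (2023). Splitting strategies for post-selection inference. *Biometrika* 110.

Schramm, T. and Wein, A. (2022). Computational barriers to estimation from low-degree polynomials. *Ann. Statist.* 50.

Sohn, Y. and Wein, A. (2025). Sharp phase transitions in estimation with low-degree polynomials. arXiv:2502.14407.

Yang, Y. and Ma, C. (2026). Sample-efficient inductive matrix completion with noise and inexact side-information. arXiv:2605.17189.

## Appendix A

We prove Proposition 1 and Lemmas 1 and 2 first. Three auxiliary lemmas follow, and then Theorems 1 to 4. All the classes are cones, so we may normalize the noise level.

We use these standard facts.

* Gaussian concentration holds for Lipschitz functions. In particular, $J$ functions with bounded Lipschitz constants all lie within $O_P(\sqrt{\log 2J})$ of their means.
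* A subset of the unit ball of a $d$-dimensional normed space contains a $\delta$-net of size at most $(3/\delta)^d$, for $\delta\le1$.
* A standard $d\times T$ matrix satisfies $\mathbb E\|G\|\le\sqrt d+\sqrt T$ and $\mathbb E\|GG^\top-TI\|\le C(d+\sqrt{dT})$.
* The symmetrized singular values of a standard $d\times d$ matrix, divided by $\sqrt d$, converge to the semicircle law. Its Stieltjes transform $s$ satisfies $s(z)+1/s(z)=z$, and $2s(t)=t-\sqrt{t^2-4}$ for $t>2$.

Weyl's inequality gives, for $\operatorname{rank}A\le r$,
$$\|[A+G]_r-A\|_F\le2\sqrt{2r}\,\|G\|. \tag{3}$$
By Fatou's lemma, the risk of an estimator is lower semicontinuous in $L$. Its supremum over a class therefore equals its supremum over the closure. The *dilation* of $A$ is $\left(\begin{smallmatrix}0&A\\A^\top&0\end{smallmatrix}\right)$.

### Proof of Proposition 1

Take $\sigma=1$, and let $\rho$ be the Huber loss. Each regression has the population objective
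$$F(w,w')=\mathbb E\rho(wz_1+w'z_2-z_3),$$
where the $z_l$ are independent $\mathcal N(1,1)$. This function is symmetric and coercive, and its Hessian is positive definite. Its unique minimizer is therefore of the form $(w_*,w_*)$.

For a standard normal $g$, we have $F(w,w)=\mathbb E\rho(2w-1+\sqrt{1+2w^2}\,g)$. The derivative at $w=1/2$ is $\sqrt{2/3}\,\mathbb E[g\rho'(\sqrt{3/2}\,g)]>0$. Hence $w_*<1/2$. By convexity and the law of large numbers, the fitted pairs converge to $(w_*,w_*)$ in probability. Their law does not depend on $j$.

The error $\Delta=\widehat L-L$ satisfies, in every column $l$,
$$\Delta_{2j+1,l}-\widehat w_j\Delta_{2j,l}-\widehat w_j'\Delta_{2j+2,l}=\widehat w_j+\widehat w_j'-1.$$
Each entry occurs in at most two of these equations. Cauchy–Schwarz gives
$$\|\Delta\|_F^2\ge\frac N2\sum_{j<N/2}\frac{(1-\widehat w_j-\widehat w_j')^2}{1+\widehat w_j^2+\widehat w_j'^2}.$$
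Taking expectations proves the claim. ∎

### Proof of Lemma 1

Write $L=\sqrt N\,U\Theta V^\top$ for the compact singular value decomposition, and $Z_1=L+G$. The dilation of $Z_1/\sqrt N$ is $W=H+O\Lambda O^\top$. Here $H$ is the dilation of $G/\sqrt N$, and
$$O=\frac1{\sqrt2}\begin{pmatrix}U&U\\V&-V\end{pmatrix},\qquad\Lambda=\operatorname{diag}(\Theta,-\Theta).$$

Fix a nonreal $z$. By orthogonal invariance and transposition symmetry, $\mathbb E(z-H)^{-1}$ is a scalar matrix, and the scalar tends to $s(z)$. For unit vectors $x,y$, the function $x^\top(z-H)^{-1}y$ is $C_z/\sqrt N$-Lipschitz in $G$. A net in dimension at most $2r=o(N)$ shows that
$$\Gamma:=O^\top(z-H)^{-1}O=s(z)I+o_P(1)$$
in operator norm. The resolvent identity then gives
$$O^\top(z-W)^{-1}O=(\Gamma^{-1}-\Lambda)^{-1}=(s(z)^{-1}I-\Lambda)^{-1}+o_P(1).$$
The error is uniform in $\Lambda$, because $|\operatorname{Im}s(z)^{-1}|\ge|\operatorname{Im}z|$.

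The function $(s(z)^{-1}-\theta)^{-1}$ is the Stieltjes transform of a probability measure $\mu_\theta$. For $|\theta|>1$, its pole gives an atom of mass $1-\theta^{-2}$ at $\theta+1/\theta$. The functions $t\mapsto(z-t)^{-1}$ span a dense subspace of $C_0(\mathbb R)$. Consequently, whenever $1-g\in C_0(\mathbb R)$,
$$O^\top g(W)O=\operatorname{diag}\Big(\int g\,d\mu_{\Lambda_{jj}}\Big)+o_P(1). \tag{4}$$

Let $\gamma=1+\epsilon+(1+\epsilon)^{-1}>2$. Choose $g$ continuous and even, with $0\le g\le1$, equal to $0$ for $|t|\le(2+\gamma)/2$ and to $1$ for $|t|\ge\gamma$. The diagonal entries in (4) are nonnegative. They are at least $2c_\epsilon:=1-(1+\epsilon)^{-2}$ at the strong coordinates.

Since $\sigma_{r+1}(Z_1)\le\|G\|$, with probability tending to one
$$g(W)\preceq\operatorname{diag}(\widehat U\widehat U^\top,\widehat V\widehat V^\top).$$
Evaluate this inequality and (4) at the vector $(0,L^\top x)$, which lies in the range of $O$. Simultaneously for all $x$,
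$$\|\widehat V^\top L^\top x\|^2\ge(2c_\epsilon-o_P(1))\|L_s^\top x\|^2-o_P(1)\|L_w^\top x\|^2.$$
Sum over an orthonormal basis of the range of $A$, and use $\|L_w\|_F^2\le(1+\epsilon)^2rN$. ∎

### Proof of Lemma 2

Schramm and Wein (2022, Theorem 2.2 and Claim 2.14) prove that, for a signal $X$ in independent standard Gaussian noise,
$$\big(\mathbb E[f(X+G)X_{ij}]\big)^2\le\mathbb Ef(X+G)^2\sum_{|\alpha|\le D}\frac{\kappa_\alpha^2}{\alpha!}.$$
Here $\kappa_\alpha$ is the joint cumulant of $X_{ij}$ and $\alpha_e$ copies of each entry $X_e$.

View these $\ell=|\alpha|+1$ entries as the labeled edges of a bipartite multigraph $F$. Then
$$\kappa_\alpha=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{B\in\pi}\mathbb E\prod_{e\in B}X_e, \tag{5}$$
where $\pi$ runs over partitions of the edges. Let $\bar F$ be obtained by contracting each row cell and each column cell to a vertex. Let $v$ be its number of vertices, and put $t=\ell-v$.

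The cumulant vanishes if $\bar F$ is disconnected, by independence. Because of the random signs, a term of (5) vanishes unless every block has only even degrees. So we may assume that $\bar F$ is connected and that all degrees in $F$ are even. Each product in (5) is at most $\tau^\ell q^v$ in absolute value.

*Size of a cumulant.* Pairing the edges at every vertex of $\bar F$ decomposes it into closed trails. Every contributing partition is a coarsening of such a decomposition. If $d_x\le\ell$ are the degrees in $\bar F$, the number of pairings is
$$\prod_x(d_x-1)!!\le\prod_x\ell^{(d_x-2)/2}=\ell^t.$$
Edge-disjoint closed trails are linearly independent in the cycle space, which has dimension $t+1$. A decomposition thus has $p\le t+1$ trails.

The sum of $(|\pi|-1)!$ over its coarsenings counts the ordered partitions of $p$ objects whose first block contains the first object. This count is at most $p^{p-1}\le\ell^t$. Therefore
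$$\kappa_\alpha^2\le\tau^{2\ell}q^{2v}\ell^{4t}. \tag{6}$$

*Counting graphs.* Traverse each component of $F$ by an Euler tour, beginning with the edge $(i,j)$. Since $\bar F$ is connected, we can start each later tour in a cell already visited. List the vertices, omitting the final return of each tour, and mark where tours begin. This marked list has length $\ell$ and determines $F$.

Exactly $v$ positions of the list enter a new cell. After the first two positions, each of these has at most $N$ choices, since its side of the bipartition is determined. We assign it the factor $q^2$ in (6). Each of the other $t$ positions has at most $2\ell h$ choices, including the mark, and receives the factor $\ell^4$. Hence
$$\sum_{|\alpha|\le D}\kappa_\alpha^2\le\sum_{\ell=2}^{D+1}\tau^{2\ell}q^4(Nq^2+2h\ell^5)^{\ell-2}\le\frac{\tau^4q^4}{1-\lambda}.\qquad∎$$

### Three auxiliary lemmas

**Lemma 3.** *Let $b\ge1$ be arbitrary. Let $A\in\mathbb R^{N\times T}$ satisfy $\Pi_0A=A$ for some $\Pi_0\in\mathcal B$, and let $G$ be standard. If $\widehat\Pi$ maximizes $\|\Pi(A+G)\|_F$ over $\mathcal B$, then*
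$$\mathbb E\|(I-\widehat\Pi)A\|_F^2\le Cn(bh+\sqrt{bhT}).$$

*Proof.* Restrict to one block, on which the projections have rank $d$. Put $x=\|(I-\widehat\Pi)A\|_F$, and let $V$ be an orthonormal basis of the row space of $A$. Comparing $\widehat\Pi$ with $\Pi_0$ gives
$$x^2\le-2\langle(I-\widehat\Pi)A,G\rangle+\langle\widehat\Pi-\Pi_0,GG^\top-TI\rangle\le2x\|GV\|_F+2d\|GG^\top-TI\|.$$
Since $\mathbb E\|GV\|_F^2\le dbh$, we get $\mathbb Ex^2\le Cd(bh+\sqrt{bhT})$. The ranks $d$ sum to $m\le2n$. ∎

The next two lemmas concern the fixed-depth regime, with $\bar\sigma=1$ and $Z_1=L+G$. The function $\eta$ is nondecreasing and Lipschitz, so
$$\|\mathcal S(A)-\mathcal S(B)\|_F^2\le C_\epsilon\langle\mathcal S(A)-\mathcal S(B),A-B\rangle. \tag{7}$$
To verify this, pass to dilations and extend the shrinker to an odd function. Both sides become sums over pairs of eigenvalues, weighted by squared inner products of eigenvectors. The scalar inequality applies to each term.

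In particular, the loss
$$\mathcal E(\Pi,\Pi')=\|\mathcal S(\Pi Z_1\Pi')-L\|_F$$
is $C_\epsilon$-Lipschitz in $G$.

**Lemma 4.** *Uniformly over fixed $\Pi,\Pi'\in\mathcal B$, matrices $L$ of rank at most $r$, and matrices $L'$ of rank $r'\le r$,*
$$\mathbb E\,\mathcal E(\Pi,\Pi')^2\le\|L-\Pi L'\Pi'\|_F^2+2mr'+(12\epsilon+o(1))rm.$$

*Proof.* In orthonormal bases of the two ranges, $\Pi L\Pi'$, $\Pi L'\Pi'$ and $\Pi Z_1\Pi'$ become $m\times m$ matrices $X$, $X'$ and $W=X+G_0$, with $G_0$ standard. By Pythagoras, it suffices to prove
$$\mathbb E\|\mathcal S(W)-X\|_F^2\le\|X-X'\|_F^2+2mr'+(12\epsilon+o(1))rm. \tag{8}$$

Let $y_i=\sigma_i(W)$ and $f(y)=\sqrt m\,\eta(y/\sqrt m)$. Stein's formula for spectral estimators (Candès et al., 2013) states that the left side of (8) equals $\mathbb ET-m^2$, where
$$T=\sum_i(y_i-f(y_i))^2+2\sum_if'(y_i)+4\sum_{i\ne j}\frac{y_if(y_i)}{y_i^2-y_j^2}.$$
The terms $(i,j)$ and $(j,i)$ together lie in $[0,C_\epsilon]$, and $|y-f(y)|\le3\sqrt m$. Hence $0\le T\le C_\epsilon m^2$. The complement of $\Omega=\{\|G_0\|\le(2+\epsilon/2)\sqrt m\}$ has exponentially small probability, so it contributes $o(1)$.

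On $\Omega$, we have $y_{r+j}\le\sigma_j(G_0)$, so $f$ and $f'$ vanish at $y_i$ for $i>r$. The derivatives and the pairs $i,j\le r$ contribute at most $C_\epsilon r^2=o(rm)$. Define on $\Omega$
$$\zeta=\sup_{t\ge2+\epsilon}\Big|\frac1m\sum_j\frac{t^2}{t^2-\sigma_j(G_0)^2/m}-t\,s(t)\Big|.$$
The functions $x\mapsto t^2/(t^2-x^2)$ are uniformly bounded and uniformly Lipschitz on $[0,2+\epsilon/2]$. The semicircle law therefore gives $\mathbb E[\zeta1_\Omega]\to0$.

If $y_i=t\sqrt m$ with $t\ge2+\epsilon$, then interlacing and $\eta(t)\le t$ give
$$(y_i-f(y_i))^2+4\sum_{j>r}\frac{y_if(y_i)}{y_i^2-y_j^2}\le m\{(t-\eta(t))^2+4\eta(t)s(t)\}+4m\zeta.$$
The expression in braces equals $4+(\sqrt{t^2-4}-\eta(t))^2$. Since $0\le\eta(t)\le\sqrt{t^2-4}$, with equality on the right for $t\ge2+2\epsilon$, it is at most $\min\{t^2,(2+2\epsilon)^2\}$. Each smaller singular value contributes $y_i^2$. Thus
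$$\mathbb ET\le(2+2\epsilon)^2mr'+\mathbb E\sum_{i>r'}y_i^2+o(rm). \tag{9}$$

Choose an orthogonal matrix $(V,V_\perp)$, where $V$ has $r'$ columns and $X'V_\perp=0$. Let $A$ project onto the range of $WV$. Then $A$ has rank $r'$ almost surely and is independent of $G_0V_\perp$. Therefore
$$\mathbb E\sum_{i>r'}y_i^2\le\mathbb E\|(I-A)WV_\perp\|_F^2\le\|X-X'\|_F^2+(m-r')^2.$$
Substituting in (9) and subtracting $m^2$ proves (8). ∎

For a matrix $A$ and $\varrho>0$, define
$$\mathcal G(A,\varrho)=\{(\Pi,\Pi')\in\mathcal B^2:\ \|(I-\Pi)A\|_F\le\varrho,\ \|A(I-\Pi')\|_F\le\varrho\}.$$
Pairs of block-diagonal matrices form a space of dimension at most $2bhN$. Give it the norm
$$|(B,B')|=\max\{\|B\|,\ \|B'\|,\ \|BA\|_F/\varrho,\ \|AB'\|_F/\varrho\}. \tag{10}$$
The set $\mathcal G(A,\varrho)$ lies in the unit ball around $(I,I)$. For fixed $\delta$, each of its subsets therefore has a $\delta$-net of size $e^{O(N)}$, however large $A$ is.

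**Lemma 5.** *If $\operatorname{rank}L\le r$ and $\mathcal G\subset\mathcal G(L,3\sqrt{rN})$ is deterministic and nonempty, then*
$$\sup_{\mathcal G}\mathcal E\le\sup_{\mathcal G}\mathbb E\,\mathcal E+o_P(\sqrt{rN}).$$

*Proof.* Take a $\delta$-net of $\mathcal G$ for (10). On the net, $\mathcal E$ exceeds its mean by at most $O_P(\sqrt N)=o_P(\sqrt{rN})$.

The same is true of $(\sum_{j\le r}\sigma_j(\Pi G\Pi')^2)^{1/2}$, which is $1$-Lipschitz in $G$ and has mean at most $2\sqrt{rm}$. Hence, on all of $\mathcal G$,
$$\sigma_{2r}(\Pi Z_1\Pi')\le\sigma_r(\Pi G\Pi')\le(2+o_P(1))\sqrt m+2\delta\|G\|.$$
We have $m\ge N/h$ with $h$ fixed. For small $\delta$, the right side is thus below $(2+\epsilon)\sqrt m$ with probability tending to one. On this event, every $\mathcal S(\Pi Z_1\Pi')$ has rank at most $2r$.

Replacing a pair by its net point changes $\Pi L\Pi'$ by at most $6\delta\sqrt{rN}$ in Frobenius norm. It changes $\Pi G\Pi'$ by at most $2\delta\|G\|$ in operator norm. By (7) and the rank bound, $\mathcal E$ changes by at most
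$$C_\epsilon\big(6\delta\sqrt{rN}+4\delta\sqrt r\,\|G\|\big).$$
Let $N\to\infty$ and then $\delta\to0$. ∎

Finally, we record the effect of Step 4. By (3), its ball contains $L$ with probability tending to one, and in that case the step does not increase the loss. The final loss is always at most $9\sigma\sqrt{rN}+2\sqrt{2r}\|E\|$. Its square divided by $\sigma^2rN$ is therefore uniformly integrable. So Step 4 turns the bounds in probability below into bounds in expectation. All arguments apply to arbitrary sequences of matrices $L$, which gives uniformity.

### Proof of Theorem 1

*Lower bounds.* Fix $P$ and $Q$, which have full column rank. The matrices $PXQ^\top$ of rank $r$ form a smooth manifold of dimension $r(2n-r)$. This manifold is a cone, so its minimax risk is proportional to $\sigma^2$. The Hájek–Le Cam local minimax theorem, applied as $\sigma\to0$, bounds that risk below by $\sigma^2r(2n-r)$.

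The smoother with all weights $1/2$ has $\mathbf 1$ in its range. By (F2), the closure of $\mathcal L_k(r)$ contains $u\mathbf 1^\top$ for every $u$ that vanishes on the first cell. These matrices form a linear space of dimension $N-h\ge N/2$. Hence $R^*\ge\sigma^2N/2$ as well.

*Upper bound in (i).* Let $\sigma=1$. Minimize $\|Z-A\|_F$ over matrices of rank at most $r$ in which every cell of rows and every cell of columns has rank at most two. The error $\Delta$ satisfies $\|\Delta\|_F^2\le2\langle\Delta,E\rangle$. If $\Delta\ne0$, then
$$\Delta/\|\Delta\|_F=A_1X_1X_2^\top A_2^\top.$$
Here $A_1,A_2$ are block diagonal with $h\times4$ blocks, $X_1,X_2\in\mathbb R^{4n\times2r}$, and $\|A_1\|,\|A_2\|,\|X_1\|,\|X_2\|_F\le1$.

The inner product with $E$ is a four-linear form on unit balls of total dimension $8N+16rn$. It has variance at most one at each point. Its supremum is at most twice its maximum over a product of $1/8$-nets. Hence $\mathbb E\|\Delta\|_F^2\le C(N+rn)$.

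*Upper bound in (ii).* Let $\bar\sigma=1$, $\widetilde L=[Z_2]_r$ and $\varrho=9\sqrt{rN/\epsilon}$. By (3), $\|\widetilde L-L\|_F\le\varrho$ with probability tending to one. Condition on such a value of $Z_2$.

Fix $\delta$ so that $16\delta^2\varrho^2\le\epsilon rn$, and take a $\delta$-net of $\mathcal G(\widetilde L,\varrho)$. The true pair $(\Pi_0,\Pi_0')$ belongs to this set. Its net point $(\Pi,\Pi')$ satisfies
$$\|(I-\Pi)L\|_F\le\|(\Pi_0-\Pi)\widetilde L\|_F+\|\Pi_0-\Pi\|\,\|L-\widetilde L\|_F\le2\delta\varrho,$$
and likewise on the right. Thus $\|L-\Pi L\Pi'\|_F^2\le\epsilon rn$. By Lemma 4 with $L'=L$ and concentration, the candidate $L_*=\mathcal S(\Pi Z_1\Pi')$ satisfies
$$\|L_*-L\|_F^2\le(2+C\epsilon+o_P(1))rn.$$

Each net point gives one candidate. Let $\widehat L$ be the candidate nearest to $Z_3$. Then
$$\|\widehat L-L\|_F^2-\|L_*-L\|_F^2\le2\langle Z_3-L,\widehat L-L_*\rangle\le O_P(\sqrt N)\,\|\widehat L-L_*\|_F,$$
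because $Z_3$ is independent of the $e^{O(N)}$ candidates. The triangle inequality gives $\|\widehat L-L\|_F\le\|L_*-L\|_F+O_P(\sqrt N)$. Since $N=o(rn)$, applying Step 4 and letting $\epsilon\to0$ finishes the proof. ∎

### Proof of Theorem 2

*(i)* If $r\le\sqrt n$, use $[Z]_r$ and (3). Otherwise, split the data with $\epsilon=1/4$, and run Step 2 with $b=1$ and $\widehat U=\widehat V=I$. Lemma 3 gives
$$\mathbb E\|L-\widehat\Pi L\widehat\Pi'\|_F^2\le C\sigma^2n(h+\sqrt{hN})\le C\sigma^2N\sqrt n.$$
Return $[\widehat\Pi Z_1\widehat\Pi']_r$. The projections have rank $2n$ and are independent of $Z_1$. By (3), the mean squared distance from the output to $\widehat\Pi L\widehat\Pi'$ is at most $C\sigma^2rn$.

*(ii)* Let $\bar\sigma=1$. Conditionally on $Z_1$, Lemma 3 applies to $Z_2\widehat V$ with $T=r$. It gives
$$\mathbb E\|(I-\widehat\Pi)L\widehat V\|_F^2\le C_\epsilon N\sqrt r=o(rN).$$
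By Lemma 1 and its transpose, there is a deterministic sequence $\delta_N\to0$ such that, with probability tending to one,
$$(\widehat\Pi,\widehat\Pi')\in\mathcal G:=\mathcal G(L_s,\delta_N\sqrt{rN})\subset\mathcal G(L,3\sqrt{rN}).$$
Every pair in $\mathcal G$ satisfies $\|L-\Pi L_s\Pi'\|_F\le\|L_w\|_F+2\delta_N\sqrt{rN}$. Lemma 4 with $L'=L_s$, followed by Lemma 5, yields
$$\mathcal E(\widehat\Pi,\widehat\Pi')^2\le\|L_w\|_F^2+2m\operatorname{rank}(L_s)+12\epsilon rm+o_P(rN).$$
Step 4 gives (2), since $m\le(1+\epsilon)n+1$ and $\bar\sigma^2\le(1+4\epsilon)\sigma^2$. The final assertion follows from $2n\le N$ and
$$\|L_w\|_F^2\le(1+\epsilon)^2\bar\sigma^2N(r-\operatorname{rank}L_s).$$

*(iii)* Lemma 3 with $T=N$ gives $\mathbb E\|L-\widehat\Pi L\widehat\Pi'\|_F^2\le C_\epsilon\sigma^2N^{3/2}=o(\sigma^2rn)$. The projections are independent of $Z_1$, so we conclude by Lemma 4 with $L'=L$. ∎

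### Proof of Theorem 3

Take $\sigma=1$ and set
$$p=\frac\epsilon r,\qquad q=\frac p{1-(r-1)p},\qquad\tau^2=\frac{1-\epsilon}{Nq^2}.$$
Give the first row cell and the first column cell the label $0$. Label all other cells independently, using each of $1,\dots,r$ with probability $p$, and $0$ otherwise. Draw independent uniform signs $u_i,v_j$.

Let $L^{(t)}_{ij}=\tau u_iv_j$ if the cells of row $i$ and column $j$ both have label $t$, and let it be zero otherwise. Each $L^{(t)}$ has rank at most one. By (F2), $L=\sum_{t=1}^rL^{(t)}$ belongs to $\mathcal L_k(r)$. Since $p/q\ge1-\epsilon$,
$$\mathbb E\|L\|_F^2=r\tau^2p^2(N-h)^2\ge(1-3\epsilon-2/n)rN. \tag{11}$$

Fix $t$. Condition on the cells carrying each nonzero label other than $t$, and on the signs in those cells. This determines $L-L^{(t)}$. An estimator of degree $D$ in $Z$ thus becomes one of degree $D$ in $L^{(t)}+E$.

The conditional law of $L^{(t)}$ is the one in Lemma 2. The hypothesis gives $2h(D+1)^5\le\epsilon Np^2\le\epsilon Nq^2$, so $\lambda\le1-\epsilon^2$. Also $\tau^2q^2\le1/N$. Lemma 2 and Jensen's inequality yield
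$$\mathbb E[\widehat L_{ij}L^{(t)}_{ij}]\le\frac{(\mathbb E\widehat L_{ij}^2)^{1/2}}{\epsilon N}.$$
Summing over $i,j,t$ and using Cauchy–Schwarz gives $\mathbb E\langle\widehat L,L\rangle\le(r/\epsilon)(\mathbb E\|\widehat L\|_F^2)^{1/2}$. Therefore
$$\mathbb E\|\widehat L-L\|_F^2\ge\mathbb E\|L\|_F^2-r^2/\epsilon^2.$$
Finally, $n\ge64r^2/\epsilon^3$ implies $2/n+r/(\epsilon^2N)\le\epsilon$. The theorem follows from (11). ∎

### Proof of Theorem 4

Take $\sigma=1$. The assumption $r\le n/\sqrt N$ implies $n\ge\sqrt N$ and $r\le\sqrt n$.

**Step 1: an embedding.** For each of the two classes, we construct $\Phi\in\mathbb R^{N\times N'}$ with singular values in $[1/3,1]$. Its $N'=n'M$ columns form $n'\asymp n$ groups of size $M$, and it has the following property.

> Let $x_1,\dots,x_r$ be nonnegative vectors, no two of which are nonzero on the same group. Let the same hold for $y_1,\dots,y_r$. Then $\Phi(\sum_tx_ty_t^\top)\Phi^\top$ lies in the closure of the class.

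For $\mathcal L_k(r)$, take the coordinate embedding of cells $2,\dots,n$, so that $M=h$. The property follows from (F2).

For $\mathcal L_k^\omega(r)$, use one group for each even $a$ with $2\le a<n$. Let $\mathcal C_a$ consist of the nonnegative vectors supported on the open interval $((a-1)h,(a+1)h)$ that satisfy
$$\tfrac12(u_{i^-}+u_{i^+})\le u_i\le\tfrac{1+\omega}2(u_{i^-}+u_{i^+})$$
at every $i\ne ah$ in that interval. This set is a convex cone. Each of its elements is a multiple of column $a$ of a smoother with admissible weights. Different even $a$ involve disjoint rows and disjoint weights. It therefore suffices to find $M$ well-conditioned vectors in $\mathcal C_a$.

Let $\phi\in\mathcal C_a$ be the hat function produced by the weights $1/2$. It satisfies $\|\phi\|^2\le h$, and $\phi\ge1/2$ on $[ah-h/2,ah+h/2]$. For $k$ large in terms of $\omega$, divide this interval into $M=2^{\lfloor\omega k/3\rfloor}$ intervals of length $2^j=h/M$.

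Raise the weights to $(1+\omega)/2$ strictly inside the $l$th interval. This gives $\phi+\psi_l\in\mathcal C_a$, where the vectors $\psi_l\ge0$ have disjoint supports. On that interval, consider the sum of the values on the current grid, counting each endpoint with weight $1/2$. The sum starts at $1/2$ or more. Each refinement multiplies it by $2+\omega$, whereas for $\phi$ the factor is $2$. Hence
$$\|\psi_l\|\ge2^{-j/2}\sum_i\psi_l(i)\ge2^{j/2-1}\{(1+\omega/2)^j-1\}\ge2\sqrt{Mh}.$$
The last step uses $j\ge2k/3$, which gives $(1+\omega/2)^j\ge(9/4)^{\omega k/3}\ge4M+1$ for large $k$.

The matrix with columns $(\phi+\psi_l)/\|\psi_l\|$ is thus within $1/2$, in operator norm, of a matrix with orthonormal columns. Multiplying it by $2/3$ gives the required block of $\Phi$. For bounded $k$, use the single column $\phi/\|\phi\|$. In both cases $M\ge c_\omega h^{\omega/3}$.

For either class, $c\sqrt N\le N'\le N$. Both parts of the theorem follow once we exclude a polynomial-time estimator with worst-case risk $R=O(rN'^{\,1-\delta})$. Suppose that one exists.

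**Step 2: Gaussian data.** Put
$$\nu=\lceil N'\log N'\rceil,\qquad K=\lfloor\nu^{1/2-\delta/4}\rfloor,\qquad q=K/\nu,\qquad d=N'q=N'^{\,1/2-\delta/4+o(1)}.$$
From the input graph, keep the edges between two disjoint sets of $N'$ vertices. In the planted case, let $x,y$ be the clique indicators on these sets. Drawing $2N'$ balls from a two-color urn of size $\nu$ with or without replacement differs by $O(N'/\nu)$ in total variation (Diaconis and Freedman, 1980). We may therefore treat the entries of $x$ and $y$ as independent Bernoulli$(q)$.

Let $\mu=c/\sqrt{\log\nu}$, and let $\varphi$ be the standard normal density. Replace each edge by an $\mathcal N(\mu,1)$ variable. Replace each non-edge by a variable with density proportional to $(2\varphi(z)-\varphi(z-\mu))_+$, drawn by rejection sampling. For small $c$, the discarded negative part has mass at most $\nu^{-3}$.

Up to total variation $o(1)$, the resulting matrix $A$ is standard in the null case. In the planted case it is $\mu xy^\top$ plus a standard matrix. With a fresh standard matrix $G$, put $A_1=(A+G)/\sqrt2$ and $A_2=(A-G)/\sqrt2$. These have independent standard noises and signal $0$ or $\tau xy^\top$, where $\tau=\mu/\sqrt2$. Our parameters satisfy
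$$rMq=rd/n'\to0,\qquad R=o(r\tau^2d^2),\qquad\tau d/\sqrt r\ge N'^{(1-\delta)/4+o(1)}. \tag{12}$$

**Step 3: hiding the clique among $r$ components.** Let $p_0=1-(1-q)^M$ and $p=p_0/(1+(r-1)p_0)$. Independently mark each row group with each label $t\in\{2,\dots,r\}$ with probability $p$, leaving it unmarked otherwise.

On a group marked $t$, draw $x_t$ as a Bernoulli$(q)$ vector conditioned to be nonzero. Set $x_t=0$ elsewhere. Construct $y_2,\dots,y_r$ in the same way. Replace all marked rows and columns of $A_1$ by fresh standard noise, and add $\tau\sum_{t\ge2}x_ty_t^\top$. Call the result $W$.

In the planted case, let $x_1,y_1$ be the restrictions of $x,y$ to the unmarked groups. The vector $x_1$ is nonzero on a given group with probability $(1-(r-1)p)p_0=p$. Its conditional law there is the same as for the other labels. Hence the pairs $(x_t,y_t)$, $1\le t\le r$, are exchangeable, and $W$ is
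$$B=\tau\sum_{t=1}^rx_ty_t^\top$$
plus independent standard noise.

Form $\Phi W\Phi^\top$ and add Gaussian noise with covariance $I-\Phi\Phi^\top\otimes\Phi\Phi^\top\succeq0$. In the planted case, this is an instance of (1) with $L=\Phi B\Phi^\top$ in the closure of the class. Run the estimator and put $\widehat B=\Phi^+\widehat L(\Phi^+)^\top$, where $\Phi^+$ is the pseudoinverse. Then $\mathbb E\|\widehat B-B\|_F^2\le81R$.

**Step 4: the test.** Let $B^\circ$ be $\widehat B$ with the marked rows and columns set to zero. Reject the null when
$$T=\langle B^\circ,A_2\rangle/\|B^\circ\|_F>\log N',$$
with $T=0$ if $B^\circ=0$. Under the null, $A_2$ is standard and independent of $B^\circ$. The rejection probability therefore tends to zero.

In the planted case, the first relation in (12) shows that $x_1$ and $y_1$ each have $(1+o_P(1))d$ nonzero entries. The $r$ components of $B$ have disjoint supports. By exchangeability, the expected squared error of $\widehat B$ on the support of the first is at most $81R/r=o(\tau^2d^2)$. Cauchy–Schwarz then gives
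$$\langle B^\circ,xy^\top\rangle=x_1^\top\widehat By_1=(1+o_P(1))\tau d^2.$$
Also $\|B^\circ\|_F\le\|B\|_F+\|\widehat B-B\|_F=O_P(\sqrt r\,\tau d)$.

Thus $T$ is a standard normal variable plus a shift of order at least $\tau d/\sqrt r$ in probability. By (12), the test rejects with probability tending to one. This contradicts the planted clique hypothesis. ∎
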